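# Ordinal Preferences Do Not Help in the Worst Case: Total-Cost Facility Location with Many Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study facility location games in which agents have public locations on a line and private rankings of $m$ facilities. An agent pays the minimum, over ranks $r$, of $\alpha_r$ times the distance to her $r$-th choice, where the coefficients $1=\alpha_1\le\dots\le\alpha_m=\alpha$ are public. Discarding the rankings gives a strategyproof $\alpha$-approximation of the total cost. We prove that, in the worst case over the coefficients, this becomes exactly optimal as $m$ grows. For every $\alpha>1$, $0<\varepsilon\le 1/2$ and $m\ge(\alpha/\varepsilon)^C$, with $C$ an absolute constant, there are coefficients for which no randomized strategyproof mechanism has a ratio below $(1-\varepsilon)\alpha$. For suitable coefficients, $O(\log\alpha)$ facilities already force a ratio of $\Omega(\alpha/\log\alpha)$. We also consider additive penalties $0=\beta_1<\beta_2\le\dots\le\beta_m$, again with public locations. Here we give a randomized strategyproof mechanism with total-cost ratio $O(m^2+m\beta_m/\beta_2)$, which is constant for two facilities.

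**Keywords:** Facility location · Mechanism design · Ordinal preferences · Randomization.

## 1 Introduction

In a facility location game, a planner places facilities according to the agents' reports and cannot use payments. The planner wants a *strategyproof* mechanism, under which no agent gains by lying, that approximately minimizes the total cost [15].

Chan, Li and Wang [3] introduced a model for facilities that are substitutes but are not identical. Each agent ranks the facilities, and her distance to a facility is multiplied by a coefficient between $1$ and $\alpha$ that depends on its rank. With public locations, they obtain an $\alpha$-approximation by computing an optimal solution for identical facilities. This mechanism never reads the rankings. Their lower bound for the total cost is $\max\{1,\alpha/4\}$, for deterministic mechanisms and two facilities, and they propose randomization as a direction for further work. The basic question of the model is therefore whether a truthful planner can make any use of the rankings.

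**Motivation.** Suppose that a city opens many schools with different curricula. It knows where families live and how much a lower-ranked school inconveniences them, and it asks each family only for a ranking.

There is reason to expect this survey to be useful. All families have the same coefficients, so a family can demote one school only by promoting another. A randomized planner can occasionally open the promoted school nearby, which hurts a liar more than an honest family. Rare outcomes of this kind enforce truthfulness in other settings [14]. We show that, with many facilities, no such method improves the worst-case guarantee.

**Our Contribution.** All our results concern the total cost, with private rankings and public locations. Table 1 summarizes them.

Our main result, Theorem 1, gives the lower bound $(1-\varepsilon)\alpha$ for randomized mechanisms, for every $\alpha>1$, with a number of facilities polynomial in $\alpha/\varepsilon$ and suitable coefficients. Hence the best ratio that can be guaranteed for all $m$ and all coefficients with $\alpha_m=\alpha$ is exactly $\alpha$. In the hard instances, some solution has almost the cost it would have if all coefficients were $1$. The mechanism has almost the cost that this solution would have if all coefficients were $\alpha$.

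The proof has two parts. First, we show that a voting scheme with cardinal ballots and a polynomially small incentive to lie can miss an alternative that every voter nearly loves. Second, we embed many such elections in one facility location instance. The facilities that could be used to punish lies are scarce, and an equilibrium argument shows that most elections have essentially no access to them.

The polynomial in Theorem 1 has a large degree. Theorem 2 uses a different, elementary construction to show that logarithmically many facilities already rule out an improvement by more than a logarithmic factor.

Finally, [3] leaves open the design of good mechanisms for the cost objectives when ranks carry additive penalties. Theorem 3 answers this for the total cost with unknown preferences, using randomization and assuming $\beta_2>0$.

**Table 1.** Total cost with private preferences. The lower bounds in rows 2 and 3 hold for suitable coefficients.

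| Setting | Facilities | Lower bound | Upper bound |
|---|---|---|---|
| Multiplicative, deterministic [3] | $m=2$ | $\max\{1,\alpha/4\}$ | $\alpha$ |
| Multiplicative, randomized | $m\ge(\alpha/\varepsilon)^C$ | $(1-\varepsilon)\alpha$ | $\alpha$ [3] |
| Multiplicative, randomized, $\alpha\ge4$ | $m=2\lceil\log_2\alpha\rceil+14$ | $\Omega(\alpha/\log\alpha)$ | $\alpha$ [3] |
| Additive, randomized, $\beta_2>0$ | $m\ge 2$ | $\beta_m/(2\beta_2)$ for $m\ge3$, on a three-point metric | $O(m^2+m\beta_m/\beta_2)$ |

**Related work.** For identical facilities and private locations, randomization gives a constant ratio for two facilities [12], and recent work goes beyond two [1,9]. For public locations and private sets of acceptable facilities, Yuan et al. [17] and Li et al. [11] study two facilities, and the latter obtain a constant ratio.

Gibbard's characterization of randomized voting rules [7] requires truthfulness for all utility functions consistent with a ranking. It does not apply here, because a ranking comes with a single cost function. Lederer [10] studies voting with restricted sets of utility functions from an axiomatic viewpoint. Hylland [8] shows that efficient strategyproof schemes with cardinal ballots are random dictatorships; see also [5]. An approximation guarantee gives neither efficiency nor unanimity, and our reduction gives only approximate truthfulness. We therefore prove the voting statement that we need directly.

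That proof uses several earlier ideas. The envelope identity is standard [16]. Mixed derivatives of smooth strategyproof rules were studied by Barberà, Bogomolnaia and van der Stel [2]. Profiles with private favorites and a common runner-up appear in the bound of Filos-Ratsikas and Miltersen for ordinal rules [6]. Our Lemma 4 compares one voter's influence with that of a unanimous electorate, and is related in spirit to the use of Minkowski summands by Chen and Wang [4].

## 2 Preliminaries

There are $n$ agents with public locations $x_1,\dots,x_n\in[0,1]$, and $m$ facilities $F_1,\dots,F_m$. Agent $i$ has a private ranking $\sigma_i$, in which $\sigma_i(r)$ is the index of her $r$-th choice. A solution $\mathbf y\in[0,1]^m$ locates $F_\ell$ at $y_\ell$. We write $d(x,\mathbf y)=\min_\ell|x-y_\ell|$.

**Multiplicative model.** Given public coefficients $1=\alpha_1\le\dots\le\alpha_m=\alpha$, the cost of agent $i$ is
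$$c_i(\mathbf y)=\min_{r}\ \alpha_r\,|x_i-y_{\sigma_i(r)}|.$$
The total cost is $SC(\mathbf y)=\sum_i c_i(\mathbf y)$, and its minimum is $OPT$.

A randomized mechanism maps each instance, with any number of agents, to a distribution over solutions. It may depend on the coefficients. It is *strategyproof* (SP) if no agent can decrease her expected cost by misreporting her ranking. It is *$R$-approximate* if $\mathbb E[SC]\le R\cdot OPT$ on every instance. We assume neither anonymity nor efficient computation.

**Mechanism 1** ([3]). Return a solution that minimizes $\sum_i d(x_i,\mathbf y)$, breaking ties independently of the reports.

**Proposition 1** ([3]). *Mechanism 1 is SP and $\alpha$-approximate.*

*Proof.* The output does not depend on the reports, and $d(x_i,\mathbf y)\le c_i(\mathbf y)\le\alpha\, d(x_i,\mathbf y)$ for every $\mathbf y$. ∎

Section 3 proves the lower bounds for this model. Section 4 discusses private locations and additive penalties.

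## 3 Unknown Preferences

Section 3.1 fixes the positions at which facilities can be built. Section 3.2 proves the voting statement, and Section 3.3 derives the main theorem from it. Section 3.4 treats logarithmically many facilities.

### 3.1 Pinning the Facilities

Fix $m$ distinct points of $[0,1]$, called *sites*, and a finite set of agents with fixed locations, called *residents*. An *assignment* is a solution with exactly one facility at each site.

**Lemma 1.** *If an $R$-approximate SP mechanism exists, then there is a map from the residents' rankings to lotteries over assignments with the following properties. It is SP for the residents, and their expected total cost is at most $R$ times their total cost in the best assignment.*

*Proof.* Add $M$ agents with fixed rankings at every site. They have cost zero in every assignment. Thus $OPT$ is at most the residents' cost in the best assignment, which is bounded independently of $M$.

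If some site has no facility within distance $M^{-1/2}$, the total cost is at least $M^{1/2}$. This event therefore has probability $O(M^{-1/2})$. For large $M$, outside this event every site has exactly one facility within distance $M^{-1/2}$. Move that facility to the site. On the exceptional event, output a fixed assignment instead.

Individual costs are at most $\alpha$, and they are $\alpha$-Lipschitz in $\mathbf y$ for the maximum norm. Hence the modification changes the expected cost of any resident, with any true ranking, by $o(1)$ as $M\to\infty$. There are finitely many ranking profiles and assignments, so the resulting maps have a convergent subsequence. Its limit has both properties. ∎

### 3.2 Approximately Truthful Voting

Consider $k$ voters and $K$ alternatives. Voter $i$ has a *ballot* $t_i\in[0,1]^K$ listing her utilities, and $t=(t_1,\dots,t_k)$ is the profile. A *scheme* is a Borel map $p$ from profiles to nonnegative vectors with $\sum_a p_a(t)\le1$. The remaining probability goes to an outcome of utility zero. The scheme is *$\eta$-truthful* if
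$$t_i\cdot p(t)\ \ge\ t_i\cdot p(t_i',t_{-i})-\eta\qquad\text{for all } i,\ t,\ t_i'.$$

**Proposition 2.** *There is a constant $k_0$ such that the following holds for $k\ge k_0$, $K=k^3+k^2$ and $\eta=k^{-100}$. For every $\eta$-truthful scheme $p$, there are a profile $t$ and an alternative $c$ with*
$$t_{ic}\ge1-\frac7k\ \text{ for every } i,\qquad\text{and}\qquad\frac1k\sum_i t_i\cdot p(t)\le\frac9k .$$

The idea is as follows. Each voter has her own block of $k^2$ favorites, and the voters raise their utility for $c$ one at a time, to just below their favorites. A nearly unanimous electorate with such a ballot gives $c$ probability $O(k^{-2})$. We show that, on average over a small noise, a single voter has no more influence than this electorate. All $k$ voters together then give $c$ probability only $O(1/k)$.

We may assume that $p$ is *neutral*, meaning that it commutes with permutations of the alternatives. Indeed, averaging $p$ over these permutations preserves $\eta$-truthfulness. If a profile satisfies the proposition for the averaged scheme, then one of its permuted copies does so for $p$.

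Throughout this subsection, $k$ is sufficiently large, constants in $O(\cdot)$ are absolute, and
$$\delta=1/k,\qquad\lambda_0=k^{-4},\qquad h=k^{-32}.$$
Note that $\eta\le h^3$.

**Lemma 2.** *Let $u\in[0,1]^K$, and suppose that $u_b\ge u_c+2\delta$ for $k^2$ alternatives $b$. If $\|t_i-u\|_\infty\le\lambda_0$ for all $i$, then $p_c(t)\le3/k^2$.*

*Proof.* Let $z=p(t)$. One of the $k^2$ alternatives, say $b$, has $z_b\le k^{-2}$. Let $z'$ be $z$ with coordinates $b$ and $c$ exchanged. By neutrality, $z'=p(t')$ for some profile $t'$.

Change $t'$ into $t$ one voter at a time. When voter $i$ switches to $t_i$, the value $t_i\cdot p$ falls by at most $\eta$, so $u\cdot p$ falls by at most $\eta+2\lambda_0$. Therefore
$$(u_b-u_c)(z_c-z_b)=u\cdot(z'-z)\le k(\eta+2\lambda_0).$$
It follows that $z_c\le k^{-2}+k^2(\eta+2\lambda_0)/2\le3k^{-2}$. ∎

Next we express truthfulness through derivatives. Write $\partial_{ia}$ for $\partial/\partial t_{ia}$. Since $p$ may be discontinuous, derivatives are taken in the sense of distributions on the open cube, so that $\langle\partial_{ia}p_b,f\rangle=-\int p_b\,\partial_{ia}f$. A *test function* is a smooth function supported in $[\delta,1-\delta]^{kK}$. Put $U_i(t)=t_i\cdot p(t)\in[0,1]$, and define the distribution
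$$E_{ia}=\partial_{ia}U_i-p_a=\sum_b t_{ib}\,\partial_{ia}p_b. \tag{1}$$
The next lemma says that $E_{ia}$ is small and that $p_a$ is nearly monotone in $t_{ia}$.

**Lemma 3.** *For a test function $f$, let $\|f\|_{ia}=\|f\|_1+\|\partial_{ia}f\|_1+\|\partial_{ia}^2f\|_1$. Then $|\langle E_{ia},f\rangle|\le3h\|f\|_{ia}$. If $f\ge0$, then also $\langle\partial_{ia}p_a,f\rangle\ge-2h\|f\|_{ia}$.*

*Proof.* Let $\Delta$ denote the change in a function when $t_{ia}$ increases by $h$. Truthfulness at the two endpoints gives
$$-\eta\le\Delta U_i-hp_a\le h\,\Delta p_a+\eta .$$
Consequently,
$$\Delta p_a\ge-2\eta/h\qquad\text{and}\qquad|\Delta U_i/h-p_a|\le\Delta p_a+3\eta/h. \tag{2}$$

For any measurable $V$ with values in $[0,1]$, a change of variables and Taylor's formula give
$$\Big|\langle\partial_{ia}V,f\rangle-\int f\,\frac{\Delta V}{h}\Big|\le\frac h2\|\partial_{ia}^2f\|_1. \tag{3}$$
The same change of variables gives $\int|f|\,\Delta p_a\le h\|\partial_{ia}f\|_1$. By (2), and (3) with $V=U_i$,
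$$|\langle E_{ia},f\rangle|\le\frac h2\|\partial_{ia}^2f\|_1+h\|\partial_{ia}f\|_1+\frac{3\eta}h\|f\|_1 .$$
For $f\ge0$, we use (2), and (3) with $V=p_a$, to get
$$\langle\partial_{ia}p_a,f\rangle\ge-\frac{2\eta}{h^2}\|f\|_1-\frac h2\|\partial_{ia}^2f\|_1.$$
Both claims follow from $\eta\le h^3$. ∎

We now define the random profiles. Partition the alternatives into blocks $B_0,B_1,\dots,B_k$ of size $k^2$, and fix $c\in B_0$. Let $v_i^-$ equal $1-2\delta$ on $B_i$ and $2\delta$ elsewhere. Let $v_i^+=v_i^-+(1-8\delta)e_c$, where $e_c$ is the unit vector of $c$.

Fix a smooth probability density $\chi$ supported in $[-1,1]$, and put $\varphi(z)=\prod_a\delta^{-1}\chi(z_a/\delta)$. A voter $i$ is *low* if her ballot has density $\varphi(\cdot-v_i^-)$, and *high* if it has density $\varphi(\cdot-v_i^+)$. Ballots are drawn independently, and they lie in $[\delta,1-\delta]^K$.

**Lemma 4.** *Suppose that each voter is low or high. Changing one voter from low to high increases $\mathbb E[p_c]$ by at most $4/k^2$.*

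*Proof.* Call the changing voter $1$. For $j\ge2$, let $v_j\in\{v_j^-,v_j^+\}$ be the center of voter $j$. We contract the other ballots toward that of voter $1$, and show that this hardly affects her influence. Put
$$\psi(u)=\int_0^{1-8\delta}\varphi(u-v_1^--se_c)\,ds,\qquad\text{so that}\qquad-\frac{\partial\psi}{\partial u_c}=\varphi(u-v_1^+)-\varphi(u-v_1^-).$$
For $\lambda\in[\lambda_0,1]$, define
$$\mu_\lambda(t)=\psi(t_1)\prod_{j\ge2}\lambda^{-K}\varphi\Big(t_1+\frac{t_j-t_1}{\lambda}-v_j\Big).$$
This is the image of the density $\psi(u)\prod_{j\ge2}\varphi(w_j-v_j)$ under the substitution
$$t_1=u,\qquad t_j=(1-\lambda)u+\lambda w_j. \tag{4}$$
By convexity of the cube, $\mu_\lambda$ is a test function. Let
$$I_j(\lambda)=\langle\partial_{jc}p_c,\mu_\lambda\rangle .$$
The increase that we have to bound is exactly $I_1(1)$.

*Step 1: derivative bounds.* In the coordinates (4),
$$\partial_{1a}=\frac{\partial}{\partial u_a}+\Big(1-\frac1\lambda\Big)\sum_{j\ge2}\frac{\partial}{\partial w_{ja}},\qquad\partial_{ja}=\frac1\lambda\frac{\partial}{\partial w_{ja}}\quad(j\ge2). \tag{5}$$
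In each of these operators, the absolute values of the coefficients sum to at most $k/\lambda\le k^5$.

The density of $(u,w)$ is a mixture, of total mass at most $1$, of translates of a product density. Each of its partial derivatives of order $s\le4$ therefore has $L^1$ norm $O(\delta^{-s})$. Hence every partial derivative of $\mu_\lambda$ of order at most four has $L^1$ norm $O(k^{24})$.

*Step 2: contraction preserves influence.* Fix $j\ge2$. The two expressions in (1) give, respectively,
$$\partial_{jb}p_c-\partial_{jc}p_b=\partial_{jc}E_{jb}-\partial_{jb}E_{jc},$$
$$\sum_b(t_{jb}-t_{1b})\,\partial_{1c}\partial_{jc}p_b=\partial_{1c}E_{jc}-\partial_{jc}E_{1c}.$$
Combining them, we obtain
$$\sum_b(t_{jb}-t_{1b})\,\partial_{jb}\partial_{1c}p_c=\partial_{1c}E_{jc}-\partial_{jc}E_{1c}+\sum_b(t_{jb}-t_{1b})\,\partial_{1c}\big(\partial_{jc}E_{jb}-\partial_{jb}E_{jc}\big). \tag{6}$$

Apply (6) to $\mu_\lambda$. The right side becomes a sum of $O(K)$ terms $\pm\langle E_{ia},f\rangle$. In each term, $f$ is a derivative of order at most two of $\mu_\lambda$ or of $(t_{jb}-t_{1b})\mu_\lambda$. By Lemma 3 and Step 1, the sum is $O(Khk^{24})$ in absolute value.

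Differentiating the definition of $\mu_\lambda$ gives
$$\lambda\frac{\partial\mu_\lambda}{\partial\lambda}=-\sum_{j\ge2}\sum_b\partial_{jb}\big((t_{jb}-t_{1b})\mu_\lambda\big).$$
Thus $\lambda I_1'(\lambda)$ is the sum over $j\ge2$ of the left side of (6) applied to $\mu_\lambda$. It follows that $|\lambda I_1'(\lambda)|=O(kKhk^{24})=O(k^{-4})$. Integrating over $[\lambda_0,1]$, we get
$$|I_1(1)-I_1(\lambda_0)|=O(k^{-4}\log k). \tag{7}$$

*Step 3: influence near unanimity.* Let $\lambda=\lambda_0$. By (5), the operator $\partial_{1c}+(1-\lambda)\sum_{j\ge2}\partial_{jc}$ equals $\partial/\partial u_c$. Hence
$$I_1(\lambda_0)+(1-\lambda_0)\sum_{j\ge2}I_j(\lambda_0)=\mathbb E^+[p_c]-\mathbb E^-[p_c].$$
Here $\mathbb E^\pm$ refers to the profile (4) with independent $u\sim\varphi(\cdot-v_1^\pm)$ and $w_j\sim\varphi(\cdot-v_j)$.

Under $\mathbb E^+$, all ballots are within $\lambda_0$ of $u$. Moreover, $u_c\le1-5\delta$, and $u_b\ge1-3\delta$ for all $b\in B_1$. Lemma 2 therefore bounds the right side by $3/k^2$.

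By Lemma 3 and Step 1, $I_j(\lambda_0)\ge-O(hk^{24})$ for each $j\ge2$. So $I_1(\lambda_0)\le3/k^2+O(k^{-7})$. Together with (7), this gives $I_1(1)\le4/k^2$. ∎

*Proof of Proposition 2.* When all voters are low, the distribution of the profile is invariant under permutations of $B_0$. Neutrality gives $\mathbb E[p_c]\le k^{-2}$. Applying Lemma 4 to each voter in turn, we get $\mathbb E[p_c]\le5/k$ when all voters are high.

Choose a realization $t$ of the high profile with $p_c(t)\le5/k$. It has $t_{ic}\ge1-7\delta$ for every $i$. Voter $i$ values every alternative outside $B_i\cup\{c\}$ at most $3\delta$, so
$$t_i\cdot p(t)\le\sum_{b\in B_i}p_b(t)+\frac5k+\frac3k.$$
The blocks are disjoint, so the average over $i$ is at most $9/k$. ∎

### 3.3 Polynomially Many Facilities

We now simulate cardinal ballots by rankings. To give each of $K$ facilities an arbitrary coefficient, an agent must fill the other high ranks with additional facilities, which we call *fillers*. A mechanism could use fillers to reward honest reports, and then Proposition 2 would not apply. We prevent this by letting many elections share the same fillers, each of which can be built only once.

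**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\alpha>1$, $0<\varepsilon\le1/2$ and $m\ge(\alpha/\varepsilon)^C$, there are coefficients $1=\alpha_1\le\dots\le\alpha_m=\alpha$ for which no randomized SP mechanism has an approximation ratio less than $(1-\varepsilon)\alpha$ under the total cost objective.*

*Proof.* Set
$$k=\max\{k_0,\lceil31\alpha/\varepsilon\rceil\},\quad K=k^3+k^2,\quad J=3k^{100},\quad D=KJ,\quad G=k^2JD.$$
Since $GK+D=O(k^{208})$ and $\alpha/\varepsilon>2$, a suitable $C$ ensures that $m\ge GK+D$.

*The coefficients.* Let $\Gamma=\{0,1/J,\dots,1\}$ and $\omega(u)=\alpha-(\alpha-1)u$. The list of coefficients contains $K$ copies of $\omega(u)$ for each nonzero $u\in\Gamma$. Its other $m-D$ entries equal $\omega(0)=\alpha$. If an agent's coefficient for a facility is $\omega(u)$, we call $u$ her *utility* for it.

*The instances.* The sites are $s_\ell=\ell/m$ for $\ell=1,\dots,m$. The first $G$ sites are called *stations*. For each station $g$, we put $k$ residents at $s_g-d$, where $d=1/(4\alpha m)$. Every other site is at distance at least $\alpha d$ from them. So in any assignment, such a resident has cost $d\,\omega(u)$, where $u$ is her utility for the facility at $s_g$.

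Designate $K$ *local* facilities $F_{g,1},\dots,F_{g,K}$ for each station $g$, and $D$ fillers, all distinct. For each $g$ and each ballot $t_i\in\Gamma^K$, fix a ranking with two properties:

- the facility $F_{g,a}$ has utility $t_{ia}$, for every $a$;
- every other facility of positive utility is a filler.

Such a ranking exists because each nonzero utility is available at $K$ ranks, and there are enough fillers for all $D$ of these ranks. We use only these rankings. An instance is thus a tuple $T=(T_1,\dots,T_G)$ of station profiles $T_g\in(\Gamma^K)^k$.

Suppose that an $R$-approximate SP mechanism exists, and take the map given by Lemma 1. Let $P^g_a(T)$ be the probability that it puts $F_{g,a}$ at $s_g$. Let $\theta_g(T)$ be the probability that it puts a filler there. Then
$$\sum_g\theta_g(T)\le D. \tag{8}$$
When the reports are $T$, a resident of station $g$ with true ballot $t_i$ has expected utility between $t_i\cdot P^g(T)$ and $t_i\cdot P^g(T)+\theta_g(T)$.

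*An auxiliary game.* Inequality (8) makes fillers rare at an average station, but we need them to be rare for *every* profile of that station. We obtain this from an equilibrium.

Call a station profile *consensual* if some alternative has utility at least $1-8/k$ on all its ballots. Let $W_g(T)$ be the average of $t_i\cdot P^g(T)$ over the ballots $t_i$ in $T_g$. Put $L_g(T)=1-W_g(T)$ if $T_g$ is consensual, and $L_g(T)=0$ otherwise.

Consider the finite game in which player $g$ chooses $T_g$ and receives the payoff $J\theta_g(T)+L_g(T)$. By Nash's theorem [13], it has a mixed equilibrium. From now on, $T$ is drawn from this equilibrium, so its components are independent. For every $g$ and every station profile $t$,
$$J\,\mathbb E[\theta_g(t,T_{-g})]+\mathbb E[L_g(t,T_{-g})]\ \le\ J\,\mathbb E[\theta_g(T)]+\mathbb E[L_g(T)]. \tag{9}$$

Call station $g$ *good* if $\mathbb E[\theta_g(T)]\le1/(kJ)$. By (8), at most $DkJ=G/k$ stations are not good.

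*Good stations are served badly.* Fix a good station $g$. Since $0\le L_g\le1$, inequality (9) gives $\mathbb E[\theta_g(t,T_{-g})]\le2/J$ for every $t$. Define a scheme by
$$p(t)=\mathbb E[P^g(\hat t,T_{-g})],$$
where $\hat t$ is obtained by rounding all entries of $t$ down to $\Gamma$. Strategyproofness, averaged over $T_{-g}$, gives the middle inequality in
$$t_i\cdot p(t)\ \ge\ \hat t_i\cdot p(t)\ \ge\ \hat t_i\cdot p(t_i',t_{-i})-\frac2J\ \ge\ t_i\cdot p(t_i',t_{-i})-\frac3J .$$
Thus $p$ is $k^{-100}$-truthful.

Let $t$ be the profile supplied by Proposition 2. Then $\hat t$ is consensual, and $\mathbb E[W_g(\hat t,T_{-g})]\le9/k$. Substituting $\hat t$ into (9) gives $\mathbb E[L_g(T)]\ge1-10/k$. By the definition of $L_g$,
$$\Pr[T_g\text{ is consensual}]\ge1-\frac{10}k\qquad\text{and}\qquad\mathbb E[W_g(T)]\le\frac{10}k .$$
Including the fillers, the expected average utility at a good station is at most $11/k$.

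*The ratio.* Over all stations, the map gives expected average utility at most $12/k$. On the other hand, some assignment gives every consensual station a local facility that all its residents value at least $1-8/k$. Its expected average utility is at least
$$\Big(1-\frac1k\Big)\Big(1-\frac{10}k\Big)\Big(1-\frac8k\Big)\ge1-\frac{19}k.$$
We take expectations in the approximation guarantee of Lemma 1 and divide by $Gkd$. Since $\omega$ is affine and decreasing,
$$R\ \ge\ \frac{\omega(12/k)}{\omega(1-19/k)}\ \ge\ \frac{\alpha(1-12/k)}{1+19\alpha/k}\ \ge\ \alpha\Big(1-\frac{31\alpha}k\Big)\ \ge\ (1-\varepsilon)\alpha. \qquad∎$$

Together with Proposition 1, this determines the optimal ratio in the limit.

**Corollary 1.** *Fix $\alpha>1$. Let $R_m(\alpha)$ be the supremum, over all lists of $m$ coefficients with $\alpha_m=\alpha$, of the infimum total-cost ratio of randomized SP mechanisms. Then $\lim_{m\to\infty}R_m(\alpha)=\alpha$.*

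### 3.4 Logarithmically Many Facilities

A different way to prevent punishment is to make the liar's true ranking random. If she is close to logarithmically many sites, she almost surely likes the facility at one of them, whatever the mechanism does.

**Theorem 2.** *Let $\alpha\ge4$, $q=\lceil\log_2\alpha\rceil+6$ and $m=2q+2$. Let half of the coefficients be $1$ and the other half be $\alpha$. No randomized SP mechanism has an approximation ratio less than $\alpha/(16q+56)$ under the total cost objective.*

*Proof.* An agent *likes* the $q+1$ facilities to which she gives coefficient $1$. Name the facilities $A_1,A_2,Z_1,\dots,Z_q,Y_1,\dots,Y_q$, and let $d=1/(2\alpha)$. There is a *main* site at $d$, there are $q$ *backup* sites in $[3d,13d/4]$, and there are $q+1$ *remote* sites in $[1/2,1]$. We measure costs in units of $d$.

Next to the main site and to each backup site, we put two groups of *guards*. Each group consists of $\nu$ identical residents at distance $d/\nu$ from its site. For large $\nu$, the cost of a group in any assignment equals its coefficient for the facility at that site. The liked sets of the two groups intersect in exactly $\{A_1,A_2\}$ at the main site, and in exactly $\{Z_\ell\}$ at the $\ell$-th backup site.

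Two further residents, $1$ and $2$, are located at $0$. The *strict* type of resident $i$ likes $A_i,Y_1,\dots,Y_q$. Her *flexible* type is random: it likes $A_i$ and a uniformly random $q$-subset of the $2q$ facilities other than $A_1,A_2$. In any fixed assignment, a flexible type likes none of the facilities at the backup sites with probability at most $2^{-(q-2)}\le1/(16\alpha)$. Her cost is always at most $\alpha$.

Apply Lemma 1, and let both residents report their strict types. One of $A_1,A_2$, say $A_2$, is at the main site with probability at most $1/2$. Suppose that resident $1$ is actually flexible. She then likes the facility at the main site with probability at least $1/4$, so her expected cost is at most
$$\frac14+\frac34\cdot\frac{13}4+\frac1{16}=\frac{11}4.$$

By strategyproofness, this bound also holds when she reports her flexible type truthfully. Her cost is always at least $1$, and it is at least $3$ when $A_2$ is at the main site. So on this random profile, $A_2$ is absent from the main site with probability at least $1/8$.

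In that event, either some group of guards pays $\alpha$, or $A_1,Z_1,\dots,Z_q$ occupy the main and backup sites. In the latter case, resident $2$ pays $\alpha$. The expected total cost is thus at least $\alpha/8$.

By contrast, putting $A_2$ at the main site and each $Z_\ell$ at the $\ell$-th backup site has expected cost at most
$$2(q+1)+1+\frac{13}4+\frac1{16}<2q+7.$$
The bound follows. ∎

## 4 Extensions

### 4.1 Private Locations and Preferences

A mechanism that resists joint misreports of locations and rankings also resists misreports of rankings alone. The lower bounds of Theorems 1 and 2 therefore apply when both are private. Mechanism 1, which gives the matching upper bound, requires public locations.

### 4.2 Additive Variations

In the additive model of [3], the cost of agent $i$ is
$$c_i(\mathbf y)=\min_r\{d(x_i,y_{\sigma_i(r)})+\beta_r\}.$$
We assume public locations and public penalties $0=\beta_1<\beta_2\le\dots\le\beta_m\le1$. The underlying space may be $[0,1]$ or any finite metric space. Ignoring the rankings now gives an unbounded ratio [3].

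We use a random serial dictatorship in which a claim is refused if it damages the coverage of the population too much. For a multiset $P$ of at most $m$ points, let $\kappa(P)$ be the minimum of $\sum_i d(x_i,Y)$ over multisets $Y\supseteq P$ of $m$ points. The function $\kappa$ does not depend on the reports.

**Mechanism 2.** Give each agent $i$ an independent uniform time $u_i\in(0,1)$. Start with $P=\emptyset$, and process the agents in order of time while unplaced facilities remain. Let $r$ be the rank of agent $i$'s favorite unplaced facility. Place it at $x_i$, and add $x_i$ to $P$, if both of the following hold:

1. $\beta_r$ is strictly less than her cost for the facilities already placed (taken to be $\infty$ if there are none);
2. $\kappa(P+x_i)-\kappa(P)\le\beta_2/u_i$.

Finally, place the remaining facilities at a completion of $P$ that attains $\kappa(P)$, using a fixed rule.

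**Theorem 3.** *In the additive model with public locations and $\beta_2>0$, Mechanism 2 is SP for every realization of the times. Under the total cost objective, its approximation ratio is at most $4m^2+2m+4+(4m+2)\beta_m/\beta_2$.*

*Proof.* The state before an agent's turn does not depend on her report. If no facility remains or condition 2 fails, her report has no effect. Otherwise, truthful reporting gives her the minimum of her current cost and $\beta_r$, and no continuation can give her less. This proves strategyproofness.

For the ratio, write $b=\beta_2$. Fix an optimal solution with individual costs $c_i^*$, in which $F_\ell$ serves $n_\ell$ agents. Call agent $i$ *costly* if $c_i^*\ge b/2$. The number $n_0$ of costly agents is at most $2\,OPT/b$. Every other agent is served by her first choice, at distance less than $b/2$. Let $C_\ell$ be the group of such agents whose first choice is $F_\ell$. We ignore empty groups.

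The *leader* $j_\ell$ is the earliest member of $C_\ell$, and $\tau_\ell$ is her time. Each leader is uniform in her group. The identities of the leaders are independent of the times $\tau_\ell$ and of the times of the costly agents. Put
$$Z=OPT+\sum_\ell n_\ell\,c^*_{j_\ell}.$$
Moving each optimal facility to its leader shows that $\kappa(P)\le Z$ whenever $P$ consists of the locations of distinct leaders. Also,
$$\mathbb E[Z]\le OPT+\sum_\ell\Big(\sum_{i\in C_\ell}c_i^*+(n_\ell-|C_\ell|)\frac b2\Big)\le2\,OPT .$$

Let $\tau$ be the minimum of $b/Z$ and the earliest time of a costly agent. By induction, exactly the leaders place facilities before time $\tau$, and each places her first choice. Indeed, both conditions hold for such a leader. The other members of her group then have cost less than $b$, so they fail condition 1 whenever they arrive.

Call $C_\ell$ *late* if $\tau_\ell\ge\tau$. A union bound and Markov's inequality give
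$$\Pr[C_\ell\text{ is late}\mid\tau_\ell]\le n_0\tau_\ell+\tau_\ell\,\mathbb E[Z]/b\le4\tau_\ell\,OPT/b. \tag{10}$$

A member of a group that is not late pays at most her distance to her leader. Every other agent pays at most $\beta_m$ plus her distance to the nearest facility. With $P$ denoting the final multiset,
$$SC\le\sum_\ell\sum_{i\in C_\ell}(c_i^*+c^*_{j_\ell})+\beta_m\Big(n_0+\sum_{\ell\text{ late}}|C_\ell|\Big)+\kappa(P).$$
The first term has expectation at most $2\,OPT$. Since $\mathbb E[\tau_\ell]=1/(|C_\ell|+1)$, inequality (10) bounds the expectation of the second term by $(4m+2)(\beta_m/b)\,OPT$.

It remains to bound $\kappa(P)$. Its value just before time $\tau$ is at most $Z$. Later increments come from late groups or from costly agents.

- There are at most $m$ increments, and one caused by a member of $C_\ell$ is at most $b/\tau_\ell$. So late groups contribute at most $m\sum_{\ell\text{ late}}b/\tau_\ell$. By (10), this has expectation at most $4m^2\,OPT$.
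- Fix a costly agent $i$ and the times of all other agents. As $u_i$ varies, she can face at most $m$ states with an unplaced facility. In a state where her increment would be $\Delta>0$, she is accepted only if $u_i\le b/\Delta$. Her expected increment is therefore at most $mb$. All costly agents together contribute at most $mbn_0\le2m\,OPT$.

Thus $\mathbb E[\kappa(P)]\le(4m^2+2m+2)\,OPT$. Adding the three bounds proves the theorem. ∎

For two facilities, the ratio is at most $34$. For each fixed $m\ge3$, the dependence on the penalties is optimal over finite metric spaces.

**Proposition 3.** *Let $m\ge3$ and $\beta_2>0$. On three points at pairwise distance $1$, no randomized SP mechanism for the additive model has a total-cost ratio less than $\beta_m/(2\beta_2)$.*

*Proof.* Call the points $z_1,z_2,z_3$. For $i=1,2$, put $M$ agents with first choice $F_i$ at $z_i$. For each $\ell\ge4$, put $M$ agents with first choice $F_\ell$ at $z_3$. For $i=1,2$, add an agent $i$ at $z_i$ who ranks $F_3$ first and $F_i$ second.

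Misplacing any facility other than $F_3$ costs at least $M\beta_2$. Under a bounded ratio, this has probability $o(1)$ as $M\to\infty$, for all reports of the two added agents.

One of the added agents, say agent $1$, receives $F_3$ at her location with probability at most $1/2$. If she instead ranks $F_3$ first and $F_1$ last, strategyproofness keeps this probability at most $1/2+o(1)$. When that ranking is her true one, her expected cost is at least $\beta_m/2-o(1)$. Placing $F_3$ at $z_1$ shows that $OPT\le\beta_2$. ∎

## 5 Conclusion

For the total cost with public locations, the factor $\alpha$ lost by ignoring the rankings is exactly the worst-case price of truthfulness as the number of facilities grows, even with randomization. With additive penalties and $\beta_2>0$, the rankings can be used to obtain a ratio that does not depend on the number of agents.

Several questions remain. Our multiplicative lower bounds use specially chosen coefficients and a number of facilities that grows with $\alpha$, so they do not determine the ratio for a fixed $m$. They also do not cover the maximum cost, because Lemma 1 relies on large groups of identical agents. In the additive model, we do not know whether the linear dependence on $\beta_m/\beta_2$ is necessary on the line, or what can be achieved when locations are private as well.
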